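# A short proof of the second welfare theorem for non-convex economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two theorems of Bonnisseau and Cornet (1988) on marginal pricing at a locally non-satiated Pareto optimum. The commodity space is any real topological vector space, and one agent satisfies an interiority condition. Closures of preferred sets are taken within the consumption sets. The only result quoted is convex separation. In particular, the theorem on Clarke's normal cone is proved without using the convexity of Clarke's tangent cone or the description of its interior.

## 1. Introduction

Since Arrow (1951) and Debreu (1951, 1954), prices supporting a Pareto optimum of a convex economy have been obtained from a separating hyperplane. Without convexity, one asks instead for a price at which every agent satisfies a first-order condition. Guesnerie (1975) expressed this condition with the cones of Dubovickii and Miljutin (1965). Khan and Vohra (1988), among others, expressed it with Clarke's normal cone.

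Bonnisseau and Cornet (1988), hereafter BC, treat both formulations in an arbitrary topological vector space, assuming local non-satiation and an interiority condition on a single agent. Their Theorem 3.1 concerns arbitrary convex cones of tangent directions. Their Theorem 2.1 concerns Clarke's cones. It is deduced from Theorem 3.1 through two theorems of Rockafellar (1979, 1980): Clarke's tangent cone is convex, and its interior equals the hypertangent cone when the latter is non-empty. Later versions of the welfare theorem, such as Mordukhovich (2000), Florenzano, Gourdel and Jofré (2006), Flåm and Jourani (2006) and Jofré and Rivera Cayupi (2006), reach other normal cones or other assumptions by means of non-convex separation and subdifferential calculus. We do not address those extensions.

We prove both theorems of BC from the definitions. It suffices to exhibit one vector that is not a finite sum of the agents' tangent vectors, and the opposite of the direction supplied by the interiority condition is such a vector.

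For Clarke's cones this gives a different route. We consider the directions in which the economy as a whole can move, and observe that adding an individual Clarke tangent vector to one of them gives another. This observation replaces both theorems of Rockafellar, the lemma of BC on sums of sets, and the passage through Theorem 3.1. For Theorem 3.1 the gain is smaller. We keep the classical idea that one agent absorbs the errors of the others, but the argument takes a few lines and covers consumers and firms together.

Sections 2 and 3 state the two theorems, numbered as in BC. Section 4 proves them and compares the arguments with earlier ones.

## 2. The model and the result for Clarke's cones

Let $L$ be a real topological vector space and $L^*$ its continuous dual. Neighborhoods are always open. A cone is a set stable under multiplication by positive scalars, and $C^0=\{p\in L^*\mid p\cdot v\le 0\text{ for all }v\in C\}$.

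There are $m\ge1$ consumers with consumption sets $X_i\subset L$, there are $n$ firms with production sets $Y_j\subset L$, and the total endowment is $\omega\in L$. At $x\in\prod_iX_i$, consumer $i$ has a preferred set $P_i(x)\subset X_i$.

**Definition 2.1.** An allocation $((x_i),(y_j))\in\prod_iX_i\times\prod_jY_j$ is *feasible* if $\sum_ix_i-\sum_jy_j=\omega$. Given a feasible allocation $((x_i^*),(y_j^*))$, write $P_i^*=P_i(x_1^*,\dots,x_m^*)$. This allocation is a *weak Pareto optimum* if no feasible allocation has $x_i\in P_i^*$ for all $i$. It is a *Pareto optimum* if no feasible allocation has $x_i\in\operatorname{cl}P_i^*$ for all $i$ and $x_i\in P_i^*$ for some $i$.

Both theorems use the following assumption, which also defines the sets $Q_i$.

**Assumption (O).** For all $i$, $x_i^*\in\operatorname{cl}P_i^*$, and one of the following holds:

- $((x_i^*),(y_j^*))$ is a weak Pareto optimum, and $Q_i=P_i^*$;
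- $((x_i^*),(y_j^*))$ is a Pareto optimum, $m>1$, and $Q_i=X_i\cap\operatorname{cl}P_i^*$.

**Definition 2.2.** Let $C\subset L$ and $x\in\operatorname{cl}C$. A vector $v$ belongs to *Clarke's tangent cone* $T_C(x)$ if, for every neighborhood $V$ of $v$, there are a neighborhood $N$ of $x$ and $\varepsilon>0$ such that
$$(z+tV)\cap C\ne\emptyset\qquad\text{for all }z\in C\cap N,\ t\in(0,\varepsilon).$$
It belongs to the *hypertangent cone* $H_C(x)$ if, for some neighborhoods $V$ of $v$ and $N$ of $x$ and some $\varepsilon>0$,
$$z+tV\subset C\qquad\text{for all }z\in C\cap N,\ t\in(0,\varepsilon).$$
*Clarke's normal cone* is $N_C(x)=T_C(x)^0$. The set $C$ is *epi-Lipschitzian at* $x$ if $H_C(x)\neq\emptyset$.

**Theorem 2.1** (BC). *Assume (O), and suppose that some $Q_i$ is epi-Lipschitzian at $x_i^*$ or some $Y_j$ is epi-Lipschitzian at $y_j^*$. Then there is a non-zero $p^*\in L^*$ such that $-p^*\in N_{P_i^*}(x_i^*)$ for all $i$ and $p^*\in N_{Y_j}(y_j^*)$ for all $j$.*

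## 3. The result for other cones and its relation to Guesnerie's

Two more cones are obtained by holding the base point fixed. "For small $t$" means for all $t$ in some interval $(0,\varepsilon)$. For $x\in\operatorname{cl}C$, let
$$t_C(x)=\{v\mid\text{for every neighborhood $V$ of $v$, }\ (x+tV)\cap C\neq\emptyset\text{ for small }t\},$$
$$k_C(x)=\{v\mid\text{for some neighborhood $V$ of $v$, }\ x+tV\subset C\text{ for small }t\}.$$
Since $x\in\operatorname{cl}C$, we have $0\in t_C(x)$.

**Theorem 3.1** (BC). *Assume (O). Let $T_i\subset t_{P_i^*}(x_i^*)$ and $T_j\subset t_{Y_j}(y_j^*)$ be convex cones, one for each agent, such that*
$$\emptyset\ne\operatorname{int}T_i\subset k_{Q_i}(x_i^*)\ \text{ for some }i,\qquad\text{or}\qquad\emptyset\ne\operatorname{int}T_j\subset k_{Y_j}(y_j^*)\ \text{ for some }j.$$
*Then there is a non-zero $p^*\in L^*$ such that $-p^*\in T_i^0$ for all $i$ and $p^*\in T_j^0$ for all $j$.*

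Guesnerie's marginal rule is the case $T_i=k_{Q_i}(x_i^*)$, $T_j=k_{Y_j}(y_j^*)$, when these open cones are convex and not all empty.

**Remark 3.1.** In the second case of (O), BC write $\operatorname{cl}P_i^*$ where we write $Q_i$. This can matter only when the interiority condition is placed on a consumer $i$. Their proof then treats the points of $\operatorname{int}\operatorname{cl}P_i^*$ as possible consumptions, so it tacitly uses
$$\operatorname{int}\operatorname{cl}P_i^*\subset X_i,$$
which holds, for example, if $X_i$ is closed. Under this inclusion, every open subset of $\operatorname{cl}P_i^*$ lies in $Q_i$. Hence $H_{\operatorname{cl}P_i^*}(x_i^*)\subset H_{Q_i}(x_i^*)$ and $k_{\operatorname{cl}P_i^*}(x_i^*)=k_{Q_i}(x_i^*)$, and their hypotheses imply ours.

Some such convention is necessary. Take $L=\mathbb R$, $\omega=0$, one firm with $Y_1=\{0\}$, and two consumers with $X_1=\mathbb Q$, $X_2=\sqrt2\,\mathbb Q$ and utilities $|x_i|$. The zero allocation is the only feasible one, so it is Pareto optimal. Each $P_i^*$ is dense in $\mathbb R$, so its closure in $L$ is epi-Lipschitzian. Yet $T_{P_i^*}(0)=t_{P_i^*}(0)=\mathbb R$, which excludes every non-zero price.

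## 4. Proofs

We quote one result. In a real topological vector space, two disjoint non-empty convex sets, one of which has an interior point, can be separated by a non-zero continuous linear function [Aliprantis and Border (2006, Theorem 5.67)]. Apply this to a convex cone and a point outside it. Since a linear function bounded below on a cone is non-negative there, we obtain:

**(S)** *If a convex cone $K\ne L$ has an interior point, then some non-zero $p^*\in L^*$ is non-negative on $K$.*

Both proofs use the same notation. Number the agents $h=1,\dots,q$, where $q=m+n$, so that agent 1 satisfies the interiority condition. In the case of Theorem 2.1, let $T_i=T_{P_i^*}(x_i^*)$ and $T_j=T_{Y_j}(y_j^*)$. Put
$$(C_h,S_h)=\begin{cases}(P_i^*-x_i^*,\ T_i)&\text{if $h$ is consumer }i,\\[2pt](y_j^*-Y_j,\ -T_j)&\text{if $h$ is firm }j.\end{cases}$$
Let $D=Q_i-x_i^*$ if agent 1 is consumer $i$, and $D=C_1$ if agent 1 is a firm. Then $0\in\operatorname{cl}C_h$ for all $h$, and $C_1\subset D\subset\operatorname{cl}C_1$. The cones $T$, $H$, $t$ and $k$ are unchanged when the set and the point are translated, and they change sign under reflection. The hypotheses therefore read:

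- in Theorem 2.1, $S_h=T_{C_h}(0)$ and $H_D(0)\neq\emptyset$;
- in Theorem 3.1, $S_h\subset t_{C_h}(0)$ is a convex cone and $\emptyset\neq\operatorname{int}S_1\subset k_D(0)$.

Optimality gives
$$-(z_2+\dots+z_q)\notin D\qquad\text{whenever }z_h\in C_h\text{ for all }h\ge2.\tag{1}$$
Otherwise, set $z_1=-(z_2+\dots+z_q)$, and give agent $h$ the plan $x_i^*+z_h$ or $y_j^*-z_h$. This allocation is feasible. Every consumer receives a point of $P_i^*$, except that agent 1, if a consumer, receives a point of $Q_i$. This contradicts either case of (O). In the second case, $m>1$ ensures that some consumer is strictly better off.

Let $K$ be the set of all finite sums of vectors from $S_1\cup\dots\cup S_q$, including the empty sum $0$. It is a convex cone, whether or not the $S_h$ are convex. Each theorem asserts precisely that some non-zero $p^*\in L^*$ is non-negative on $K$. By (S), **it suffices to find $e\in\operatorname{int}K$ with $-e\notin K$.**

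**Proof of Theorem 3.1.** Take $e\in\operatorname{int}S_1\subset\operatorname{int}K$, and suppose that $-e\in K$. Convex cones are closed under addition, so $-e=v_1+\dots+v_q$ with $v_h\in S_h\cup\{0\}\subset t_{C_h}(0)$. The open set $v_1+\operatorname{int}S_1$ lies in $S_1$, hence
$$-(v_2+\dots+v_q)=v_1+e\in\operatorname{int}S_1\subset k_D(0).$$
By the definition of $k_D(0)$ and the continuity of addition, there are neighborhoods $V_h$ of $v_h$ such that $-t(V_2+\dots+V_q)\subset D$ for small $t$. For small $t$, each $tV_h$ also contains a point $z_h$ of $C_h$. This contradicts (1). ∎

The last step, in which one agent absorbs the errors of the others, goes back to Dubovickii and Miljutin and to Guesnerie. It is also the idea of Lemma 4.1 of BC. Here (S) is applied to $K$ itself, so no limit argument is needed to pass from the interior of a cone to the cone.

**Proof of Theorem 2.1.** Take $e\in H_D(0)$. Since $C_1\subset D$, there are neighborhoods $E$ of $e$ and $N_0$ of $0$, and $\varepsilon_0>0$, such that
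$$z+tE\subset D\qquad\text{for all }z\in C_1\cap N_0,\ t\in(0,\varepsilon_0).\tag{2}$$
For such $z$ and $t$, and any non-empty open $V\subset E$, the open set $z+tV$ lies in $\operatorname{cl}C_1$ and therefore meets $C_1$. Thus $E\subset T_{C_1}(0)=S_1$, and $e\in\operatorname{int}K$.

Call $r\in L$ *reachable* if, for all neighborhoods $U$ of $r$ and $N$ of $0$ and all $\varepsilon>0$, there are $t\in(0,\varepsilon)$ and points $z_h\in C_h\cap N$ with
$$z_1+\dots+z_q\in tU.$$

*(a) The vector $0$ is reachable.* Fix any $t\in(0,\varepsilon)$. Then $tU$ is a neighborhood of $0$, and each $z_h\in C_h$ can be taken as close to $0$ as we wish.

*(b) If $r$ is reachable and $v\in S_h$, then $r+v$ is reachable.* Let neighborhoods $W$ of $r+v$ and $N$ of $0$, and $\varepsilon>0$, be given. By continuity of the vector operations, choose neighborhoods $U$ of $r$, $V$ of $v$ and $N'\subset N$ of $0$, and $\varepsilon'\in(0,\varepsilon)$, such that
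$$U+V\subset W,\qquad N'+tV\subset N\quad\text{for }t\in(0,\varepsilon').$$
Since $v\in T_{C_h}(0)$, we can shrink $N'$ and $\varepsilon'$ so that $z+tV$ meets $C_h$ for all $z\in C_h\cap N'$ and $t\in(0,\varepsilon')$. Take $t,z_1,\dots,z_q$ given by the reachability of $r$ for $(U,N',\varepsilon')$, and replace $z_h$ by a point of $(z_h+tV)\cap C_h$. All the points lie in $N$, and their sum now lies in $tU+tV\subset tW$.

*(c) The vector $-e$ is not reachable.* Otherwise, the definition applied to $(-E,N_0,\varepsilon_0)$ gives $t$ and points $z_h$ with $-(z_2+\dots+z_q)\in z_1+tE$. By (2) this set lies in $D$, which contradicts (1).

By (a) and (b), every element of $K$ is reachable. By (c), $-e\notin K$. ∎

Step (b) makes two successive moves with the same step $t$, as Rockafellar does in proving that $T_C(x)$ is convex. For a single set, it is the known fact that Bouligand's cone is stable under addition of Clarke tangent vectors [see Aubin and Frankowska (1990, ch. 4)]. The saving comes from making this step once, for the whole economy. Nothing about the structure of the individual cones is then needed, and only one hypertangent vector is used. The general principle that sets cannot be separated when their approximating cones add up to the whole space is familiar in optimization. For versions with Clarke's cones, see Watkins (1986) and Bivas, Krastanov and Ribarska (2018).

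**Remark 4.1.** The one quoted ingredient, (S), is itself a special case of Theorem 3.1. Given a convex cone $K\neq L$ with an interior point, take $\omega=0$, one firm with production set $\{0\}$, and one consumer with $X_1=L$, $x_1^*=0$, $P_1^*=\operatorname{int}K$ and tangent cone $K$. The theorem then yields a non-zero price that is non-negative on $K$.
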